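\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Critical NLS: A direct construction of controls]{Local control of the critical Schr\"odinger equation in $\R^3$: A direct construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Braz e Silva, Capistrano--Filho, Carvalho and Dos Santos Ferreira: small $H^1$ data for the quintic Schr\"odinger equation in $\R^3$ can be driven to zero, in any prescribed time, by a force acting outside a ball. First, we write down a control for the linear equation by an explicit formula, based on Galilean invariance and a periodic cutoff. No observability inequality, compactness argument or unique continuation property is involved. Then, a single contraction, which needs one non-endpoint Strichartz estimate, gives the nonlinear result.
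\end{abstract}

\maketitle

\section{Introduction}

The quintic Schr\"odinger equation in three space dimensions,
\[
i\partial_tu+\Delta u\pm|u|^4u=0,
\]
is called energy-critical because its scaling $u\mapsto\lambda^{1/2}u(\lambda x,\lambda^2t)$ preserves the $\dot H^1(\R^3)$ norm. We refer to \cite{CW} for the Cauchy problem with small data, and to \cite{CKSTT} for large data in the defocusing case.

\subsection{The problem and earlier results}
Fix $R>0$ and a function $\varphi\in C^\infty(\R^3;[0,1])$ with
\begin{equation}\label{phi}
\varphi(x)=0\ \text{ for }|x|\le R,\qquad \varphi(x)=1\ \text{ for }|x|\ge R+1.
\end{equation}
For either choice of sign, we study the system
\begin{equation}\label{nls}
\begin{cases}
i\partial_tu+\Delta u\pm|u|^4u=\varphi(x)h(x,t)&\text{on }[0,T]\times\R^3,\\
u(0)=u_0\in H^1(\R^3).
\end{cases}
\end{equation}

\medskip
\noindent\textbf{Control problem:} Given $T>0$ and a small datum $u_0$, is there an input $h$ which brings the state of \eqref{nls} to rest at time $T$?
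\medskip

Braz e Silva, Capistrano--Filho, Carvalho and Dos Santos Ferreira \cite{BCCD} showed that there is. They follow the strategy used by Rosier and Zhang \cite{RZ} for the cubic equation. Its core is an observability inequality in $H^{-1}(\R^3)$, from which the Hilbert uniqueness method produces a linear control. More recently, Capistrano--Filho, Rosier and Zhang \cite{CRZ} obtained local controllability for the cubic and quintic equations outside a non-trapping obstacle. They replace the multiplier identity of \cite{RZ,BCCD} by local smoothing, and again conclude by compactness, unique continuation and duality.

The work closest to our method is that of Wang, Wang and Zhang \cite{WWZ}. They showed that the free equation is controllable in $L^2$ by two impulses, each acting outside a ball. They obtain this by duality from a quantitative uncertainty principle of the type introduced in \cite{AB,Ben}. We take from them the idea of using two impulses. Constructions of controls that avoid the adjoint system are also known for the linear equation; see \cite{Ros02,LT,MRR}, where smoothing and Gevrey regularity are used.

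\subsection{Main results}
Our purpose is to give a simpler proof of \cite[Theorem 1.1]{BCCD}. We set
\[
\rho:=R+1,\qquad \Sigma:=\{x\in\R^3:\ |x_1|<\rho\}.
\]
By \eqref{phi}, $\varphi=1$ outside the slab $\Sigma$, so that
\begin{equation}\label{phih}
\varphi h=h\quad\text{whenever $h$ vanishes on }\Sigma.
\end{equation}

\begin{theorem}[Local null controllability]\label{main}
For each $T>0$ there is $\delta=\delta(T,R)>0$ with the following property. If $u_0\in H^1(\R^3)$ and $\|u_0\|_{H^1}\le\delta$, then there are a control $h\in C([0,T];H^1(\R^3))$ and a solution $u\in C([0,T];H^1(\R^3))$ of \eqref{nls} such that $u(T)=0$. In addition, $h(t)$ vanishes on $\Sigma$ for every $t$.
\end{theorem}

Apart from its last sentence, this is the theorem of \cite{BCCD}. We deduce it from its linear version.

\begin{theorem}\label{lin}
For each $T>0$, formula \eqref{L} below defines a bounded linear operator $L:H^1(\R^3)\to C([0,T];H^1(\R^3))$ with the following property. For every $f\in H^1(\R^3)$, the function $Lf$ vanishes on $\Sigma$ at all times, and the solution of
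\[
i\partial_tu+\Delta u=\varphi Lf,\qquad u(0)=f,
\]
satisfies $u(T)=0$.
\end{theorem}

Here is the idea. Take a free wave which starts in a slab, multiply it at time $T/2$ by a periodic function $m(x_1)$, and let it flow back to time $0$. Each Fourier mode of $m$ returns a modulated copy of the datum, translated in proportion to its frequency. We choose $m$ to vanish on $\Sigma$, to have mean one, and to have no other low modes. Then one copy is the datum itself, and all the others lie outside $\Sigma$, where the control can remove them.

\begin{remark}
Let us compare the proof with that of \cite{BCCD} and indicate its sources.
\begin{itemize}
\item \emph{Cauchy problem.} We estimate the nonlinearity in $L^1_tH^1_x$, so the endpoint Strichartz estimate is not needed. Bounds of this kind are classical \cite[Section 3]{CKSTT}, and the exponents that we use appear, for instance, in \cite{KVZ}.
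\item \emph{Linear control.} This is the main simplification. The proof in \cite{BCCD} uses a multiplier identity, a unique continuation lemma, three arguments by contradiction, Aubin's lemma, a commutator estimate and the Lax--Milgram theorem. All of this is replaced by the formulas \eqref{m}, \eqref{AB} and \eqref{L}. They involve only smooth multipliers and the free group, so their boundedness in $H^1$ is immediate. Periodicity was used in the uncertainty principle by Benedicks \cite{Ben}, and removing finitely many frequencies one at a time is a familiar device in the theory of Ingham inequalities \cite{Har}.
\item \emph{Nonlinear control.} In \cite{BCCD}, one fixed point solves the forced equation and a second one selects the control. We find the state and the control together, by the standard scheme used in \cite{Ros97}.
\end{itemize}
Besides elementary Fourier analysis and the contraction principle, we take for granted only Riesz--Thorin interpolation and the inequalities of H\"older, Minkowski, Sobolev and Hardy--Littlewood--Sobolev.
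\end{remark}

\subsection{Structure of the paper}
Section \ref{sec2} proves two standard estimates. Theorems \ref{lin} and \ref{main} are proved, in this order, in Section \ref{sec3}. Section \ref{sec4} contains some comments.

\section{Two estimates for the Cauchy problem}\label{sec2}

From now on, function spaces in $x$ are taken over $\R^3$. Let $U(t)=e^{it\Delta}$ be the Fourier multiplier with symbol $e^{-it|\eta|^2}$. It is a strongly continuous unitary group on $L^2$ and on $H^1$. We write
\[
p:=\tfrac{30}{11},\qquad X:=L^5(0,T;W^{1,p}),\qquad Y:=L^1(0,T;H^1),
\]
and $N(u):=\pm|u|^4u$. For $f\in H^1$ and $F\in Y$, the solution of $i\partial_tu+\Delta u=F$ with $u(0)=f$ is
\begin{equation}\label{duhamel}
S(f,F)(t):=U(t)\Big(f-i\int_0^tU(-s)F(s)\,ds\Big),
\end{equation}
and it belongs to $C([0,T];H^1)$.

\begin{lemma}[Strichartz estimate]\label{strichartz}
There is an absolute constant $C_1>0$ such that, for all $f\in H^1$ and $F\in Y$,
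\[
\|S(f,F)\|_X\le C_1\big(\|f\|_{H^1}+\|F\|_Y\big).
\]
\end{lemma}

\begin{proof}
We recall the usual argument (see \cite[Section 2.3]{Caz}). The kernel of $U(t)$ has modulus $(4\pi|t|)^{-3/2}$. Interpolating the resulting $L^1\to L^\infty$ bound with the $L^2$ bound gives $\|U(t)\|_{L^{p'}\to L^p}\le C|t|^{-2/5}$, because $3(\frac12-\frac1p)=\frac25$. Hence, for $G\in C_c^\infty(\R\times\R^3)$,
\[
\Big\|\int U(-t)G(t)\,dt\Big\|_{L^2}^2
\le C\iint\frac{\|G(t)\|_{L^{p'}}\|G(s)\|_{L^{p'}}}{|t-s|^{2/5}}\,ds\,dt
\le C\|G\|^2_{L^{5/4}_tL^{p'}_x}.
\]
The last step is the Hardy--Littlewood--Sobolev inequality on $\R$, with $\frac45+\frac45+\frac25=2$. By duality, $\|U(\cdot)f\|_{L^5_tL^p_x}\le C\|f\|_{L^2}$. Since $U(t)$ commutes with derivatives, $\|U(\cdot)f\|_X\le C_1\|f\|_{H^1}$. Finally, by Minkowski's inequality, the $X$ norm of the integral term in \eqref{duhamel} is at most
\[
\int_0^T\|U(\cdot)U(-s)F(s)\|_X\,ds\le C_1\|F\|_Y.\qedhere
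\]
\end{proof}

\begin{lemma}[Nonlinear estimate]\label{nonlinear}
The map $N$ sends $X$ into $Y$, and there is an absolute constant $C_2>0$ such that, for all $u,v\in X$,
\[
\|N(u)-N(v)\|_Y\le C_2\max\{\|u\|_X,\|v\|_X\}^4\,\|u-v\|_X.
\]
\end{lemma}

\begin{proof}
Sobolev's inequality gives $W^{1,p}\subset L^{30}$, since $\frac1p-\frac13=\frac1{30}$. As $\frac1p+\frac4{30}=\frac12$, the Leibniz rule and H\"older's inequality yield
\[
\|f_1\cdots f_5\|_{H^1}\le C\prod_{j=1}^5\|f_j\|_{W^{1,p}}.
\]
By H\"older's inequality in time, $\|u_1\cdots u_5\|_Y\le C\prod_{j}\|u_j\|_X$. Now $N(u)=\pm u^3\bar u^2$. Thus $N(u)-N(v)$ is, up to sign, a sum of five products, each with one factor $u-v$ or $\bar u-\bar v$ and four factors among $u,\bar u,v,\bar v$. The estimate follows.
\end{proof}

\section{Controllability of the linear and critical equations}\label{sec3}

\subsection{Linear system: Proof of Theorem \ref{lin}}
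Put $\tau:=T/2$ and fix an integer $n\ge3\rho^2/T$.

\medskip
\noindent\textbf{Step 1:} \textit{A periodic cutoff.}

Let $a$ be a smooth $2\pi$-periodic function on $\R$ which has mean value $1$ and vanishes on $[-1,1]$. Define
\begin{equation}\label{m}
b:=\prod_{j=1}^n\Big(1+\frac1{j^2}\frac{d^2}{dy^2}\Big)a,\qquad m(x):=b(x_1/\rho).
\end{equation}
A differential operator does not enlarge supports, so $m=0$ on $\Sigma$. Moreover, the operator in \eqref{m} multiplies $e^{iky}$ by $\prod_{j=1}^n(1-k^2/j^2)$. This number is $1$ for $k=0$ and is $0$ for integers $1\le|k|\le n$. Therefore
\begin{equation}\label{series}
m(x)=1+\sum_{|k|>n}c_ke^{ikx_1/\rho},
\end{equation}
where $\sum|c_k|<\infty$ because $b$ is smooth.

\medskip
\noindent\textbf{Step 2:} \textit{Two impulses.}

Let $\chi=\chi(x_1)$ be a smooth function equal to $1$ for $|x_1|\le\rho$ and to $0$ for $|x_1|\ge2\rho$. For $f\in H^1$, set
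\begin{equation}\label{AB}
Bf:=m\,U(\tau)(\chi f),\qquad Af:=f-U(-\tau)Bf.
\end{equation}
The functions $m$, $\chi$ and their gradients are bounded, so $A$ and $B$ are bounded on $H^1$. We claim that \emph{both $Af$ and $Bf$ vanish on $\Sigma$.}

For $Bf$ this holds because $m=0$ on $\Sigma$. For $Af$ we use the Galilean identity
\begin{equation}\label{galilei}
U(-\tau)\big[e^{i\xi\cdot x}\,U(\tau)g\big](x)=e^{i\tau|\xi|^2}e^{i\xi\cdot x}\,g(x+2\tau\xi),
\end{equation}
valid for $g\in L^2$ and $\xi\in\R^3$. Indeed, both sides have the Fourier transform $\eta\mapsto e^{i\tau(|\eta|^2-|\eta-\xi|^2)}\widehat g(\eta-\xi)$. Take $g=\chi f$ and $\xi=(k/\rho)e_1$, where $e_1=(1,0,0)$. By \eqref{series} and \eqref{galilei},
\[
\big(U(-\tau)Bf\big)(x)=g(x)+\sum_{|k|>n}c_k\,e^{i\tau k^2/\rho^2}e^{ikx_1/\rho}\,g\Big(x+\frac{kT}{\rho}e_1\Big),
\]
and the series converges absolutely in $L^2$. If $x\in\Sigma$ and $|k|>n$, then
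\[
|x_1+kT/\rho|>3\rho-\rho=2\rho.
\]
So every term of the sum vanishes on $\Sigma$. Hence $U(-\tau)Bf=g=f$ on $\Sigma$, which proves the claim.

\medskip
\noindent\textbf{Step 3:} \textit{Averaging in time.}

Choose $\theta\in C_c^\infty(\R)$ supported in $(0,\tau)$, with $\int\theta=1$, and define
\begin{equation}\label{L}
(Lf)(t):=-i\Big(\theta(t)\,AU(t)f+\theta(t-\tau)\,BU(t-\tau)f\Big).
\end{equation}
By Step 2, $L$ is bounded from $H^1$ to $C([0,T];H^1)$, and $(Lf)(t)$ vanishes on $\Sigma$. Substitute $t=s$ in the first term and $t=s+\tau$ in the second. Since $A+U(-\tau)B$ is the identity by \eqref{AB}, we get
\begin{equation}\label{inverse}
i\int_0^TU(-t)(Lf)(t)\,dt=\int_0^\tau\theta(s)\,U(-s)\big(A+U(-\tau)B\big)U(s)f\,ds=f.
\end{equation}
By \eqref{duhamel}, this means that $S(f,Lf)(T)=0$. As $\varphi Lf=Lf$ by \eqref{phih}, Theorem \ref{lin} is proved. \qed

\subsection{Critical system: Proof of Theorem \ref{main}}\label{sub32}
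For $u\in X$, set
\[
z(u):=u_0+i\int_0^TU(-s)N(u(s))\,ds,\qquad
\Phi(u):=S\big(u_0,\,Lz(u)-N(u)\big).
\]
By Lemma \ref{nonlinear}, $z(u)\in H^1$ and $\Phi(u)\in C([0,T];H^1)$. By \eqref{duhamel} and \eqref{inverse},
\begin{equation}\label{ends}
\Phi(u)(0)=u_0,\qquad \Phi(u)(T)=U(T)\big(z(u)-z(u)\big)=0.
\end{equation}

Let
\[
M:=1+\|L\|_{H^1\to Y},\qquad \varepsilon:=(2C_1C_2M)^{-1/4},\qquad \delta:=\frac{\varepsilon}{2C_1M}.
\]
Assume that $\|u_0\|_{H^1}\le\delta$, and note that $\|z(u)-z(v)\|_{H^1}\le\|N(u)-N(v)\|_Y$. For $\|u\|_X,\|v\|_X\le\varepsilon$, Lemmas \ref{strichartz} and \ref{nonlinear} give
\begin{align*}
\|\Phi(0)\|_X&\le C_1M\|u_0\|_{H^1}\le\tfrac12\varepsilon,\\
\|\Phi(u)-\Phi(v)\|_X&\le C_1M\|N(u)-N(v)\|_Y\le\tfrac12\|u-v\|_X.
\end{align*}
Thus $\Phi$ maps the closed ball $\{\|u\|_X\le\varepsilon\}$ of the Banach space $X$ into itself and is a contraction there. Let $u=\Phi(u)\in C([0,T];H^1)$ be its fixed point, and put
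\[
h:=Lz(u)\in C([0,T];H^1).
\]
Then $h$ vanishes on $\Sigma$, and
\[
i\partial_tu+\Delta u+N(u)=h=\varphi h.
\]
By \eqref{ends}, $u(0)=u_0$ and $u(T)=0$. Theorem \ref{main} is proved. \qed

\section{Comments and further questions}\label{sec4}

We close with three observations, none of which is needed above.

\begin{itemize}
\item For the control $h$, the solution is unique in $C([0,T];H^1)\cap X$. Indeed, given two solutions, divide $[0,T]$ into finitely many intervals on which both have $L^5_tW^{1,p}_x$ norm at most $(2C_1C_2)^{-1/4}$. Lemmas \ref{strichartz} and \ref{nonlinear} show that they agree on each interval in turn. The solution also lies in $L^{10}(0,T;W^{1,30/13})$, the class used in \cite{BCCD}: the proof of Lemma \ref{strichartz} applies to these exponents, with the decay rate $|t|^{-1/5}$.

\item Any small final state $u_1\in H^1$ can be reached. It suffices to replace $Lz(u)$ by $L\big(z(u)-U(-T)u_1\big)$ in Subsection \ref{sub32}. Then $\Phi(u)(T)=u_1$, and the same contraction works when $\|u_0\|_{H^1}+\|u_1\|_{H^1}\le\delta$.

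\item Our control acts in $\R^3\setminus\Sigma$. This set does not satisfy the geometric control condition, since it misses every line in the plane $\{x_1=0\}$. Theorem \ref{main} thus provides one example of the more general control regions asked for in \cite[Section 4, item $(\mathcal C)$]{BCCD}.
\end{itemize}

The construction leaves the following questions aside.

\begin{itemize}
\item[$(\mathcal A)$] \textbf{Other geometries:} Identity \eqref{galilei} is a symmetry of the free equation in the whole space. Is there a comparably direct construction outside an obstacle, in the setting of \cite{CRZ}?

\item[$(\mathcal B)$] \textbf{Periodic control regions:} T\"aufer \cite{Tau} proved, through observability, that the linear equation is controllable in $L^2$ from nonempty periodic open sets. Can one write such controls by a formula like \eqref{L}, bounded in $H^1$? The argument of Subsection \ref{sub32} would then apply to these regions.
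\end{itemize}

\end{document}
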